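# Smoothness-preserving approximate interpolation networks on arbitrary compact sets in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks $\sum_j f(x_j)g_j(x)$ with prescribed nodes in an arbitrary compact subset of a $d$-dimensional normed space $E$. For $0<\varepsilon\le1$ we prove that there are nonnegative activation functions with sum one for which the network satisfies a Jackson-type inequality in the fill distance and multiplies Lipschitz constants by at most $\lambda(E)+\varepsilon$. Here $\lambda(E)$ is the supremum of the relative projection constants of the subspaces of $E$. It equals $1$ for the Euclidean norm, and no smaller number works for all sets and nodes. The Jackson constant is at most $\exp((2d/\varepsilon)^{c})$, with $c$ absolute. Conversely, if the Lipschitz factor is kept bounded, the worst-case Jackson constant in Euclidean space grows faster than every power of $d$, even for signed activation functions and quasi-uniform nodes. Thus Bourgain's almost extension theorem holds on all compact subsets of $\mathbb R^d$, but its polynomial dependence on the dimension does not.

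*Keywords:* Neural networks; Approximate interpolation; Modulus of continuity; Almost extension; Projection constant

## 1. Background and motivation

Let $E=(\mathbb R^d,\|\cdot\|)$ be a normed space, $K\subset E$ a compact set, and $S=\{x_0,\dots,x_n\}\subset K$ a set of distinct nodes. For $h>0$, we call $S$ *$h$-dense* if every point of $K$ lies within distance $h$ of a node. We write $\operatorname{Lip}_Af$ for the Lipschitz constant of $f$ on $A$, $\omega(f,t)$ for its modulus of continuity on $K$, and $\bar\omega(f,\cdot)$ for the least concave majorant of $\omega(f,\cdot)$. Unless used as indices, $c,c_0,c_1,c_2$ denote positive absolute constants.

A family $g=(g_0,\dots,g_n)$ of real activation functions on $K$ defines the approximate interpolation network

$$N_gf(x)=\sum_{j=0}^n f(x_j)g_j(x).$$

We call $g$ *normalized* if $g_j\ge0$ and $\sum_jg_j=1$. The strictly positive normalized families are the multi-class logistic functions $e^{\theta_j}/\sum_ie^{\theta_i}$. The *error* and the *gain* of $g$ are

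$$\mathcal R(g)=\sup_{\operatorname{Lip}_Kf\le1}\ \sup_{x\in K}|N_gf(x)-f(x)|,\qquad L(g)=\sup_{\operatorname{Lip}_Sf\le1}\operatorname{Lip}_KN_gf .$$

A Jackson-type inequality is a bound $\mathcal R(g)\le Ch$. A small gain means that the network is not much rougher than its data. Asking for both leads to three problems.

**Problem 1 (Existence).** In Euclidean space, can the gain be close to $1$ with a constant $C$ independent of $K$ and $S$?

**Problem 2 (Best gain).** For a general norm, what is the infimum of the gains compatible with such a constant?

**Problem 3 (Dimension).** For a fixed gain, is the best $C$ in Euclidean space polynomial in $d$?

Cao, Zhang and He [1], continuing work of Llanas and Sainz [2], took $\theta_j(x)=-A\|x-x_j\|_2$ and proved Jackson-type inequalities for uniform grids on intervals and rectangles. Their parameter $A$ is so large that the gain is unbounded (Example 1 below). Preservation of smoothness by classical operators on regular domains is treated in [3].

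Exact interpolation on arbitrary sets is possible with gain $O(d)$, by Johnson, Lindenstrauss and Schechtman [4], and with gain $O(\sqrt d)$ in the Euclidean case, by Lee and Naor [5]. It can require gain of order $d^{1/4}$ in Euclidean space [6].

Approximate interpolation can do better. When $S$ is an $h$-net of the unit sphere, Bourgain's almost extension theorem [7] (see also Begun [8]) gives gain $O(1)$ and error $O(dh)$. Naor [9] proved that this is nearly optimal and that the sharp Euclidean error has order $\sqrt d\,h$. He also formulated the problem for general metric spaces.

Without a rate and without prescribed nodes, gain close to $1$ corresponds to the metric approximation property of the Lipschitz-free space over $K$. Godefroy [10] asked whether this property holds for all closed subsets of finite-dimensional spaces. It was established for compact convex sets [11] and closed $C^1$ submanifolds [12], among other classes. For arbitrary sets, the best published gains known to us remain $O(d)$ and $O(\sqrt d)$; see [13].

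Section 2 describes our results. Section 3 constructs auxiliary networks, Section 4 solves Problems 1 and 2, and Section 5 solves Problem 3. Section 6 contains two examples and Section 7 concludes.

## 2. The main results

Put

$$\lambda(E)=\sup_{V}\ \min\{\|P\|:\ P\text{ is a linear projection of }E\text{ onto }V\},$$

where $V$ runs over all subspaces. Then $1\le\lambda(E)\le\sqrt d$. Moreover $\lambda(E)=1$ if $E$ is Euclidean or $d\le2$, and by Kakutani's theorem in no other case.

Theorem 1 gives, for every compact $K\subset E$, every finite $h$-dense $S\subset K$ and $0<\varepsilon\le1$, a normalized family with

$$L(g)\le\lambda(E)+\varepsilon,\qquad \mathcal R(g)\le \exp\big((2d/\varepsilon)^{c_1}\big)\,h .$$

Neither regularity of $K$ nor separation of the nodes is assumed. Theorem 2 shows that $\lambda(E)$ cannot be lowered in this statement, whatever Jackson constant is allowed.

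Theorem 3 answers Problem 3 in the negative. For fixed $L\ge1$ and all large $d$, there are a compact set in Euclidean $\mathbb R^d$ and quasi-uniform $h$-dense nodes such that

$$L(g)\le L\quad\Longrightarrow\quad\mathcal R(g)\ge d^{\,c\log\log d}\,h$$

for all real activation functions. On the sphere, by contrast, an error $O(\sqrt d\,h)$ is attainable with bounded gain.

Several ideas are borrowed. The minimax reduction in Theorem 1 is familiar from vertex sparsification [14], and convolution is used as in [8]. Lemma 2 is a finite, quantitative counterpart of the decomposability bundle of Alberti and Marchese [15]. Theorem 2 is Lindenstrauss's differentiation argument [16], which is also used in [12]. Theorem 3 uses Lindeberg's replacement method and the complex Riesz products of Salem and Zygmund.

## 3. Construction of the networks

In this section $h=1$. By John's theorem we may choose coordinates so that the Euclidean norm satisfies $\|x\|\le|x|\le\sqrt d\,\|x\|$. Here and in the proof of Theorem 1, the symbols $\lesssim$ and $O(\cdot)$ hide factors $(2d)^c$. Fix an integer $M\ge(2d)^{c_0}$, with $c_0$ large, and set

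$$B=M^8,\qquad C=B^{B(B+1)} .$$

Let $\pi$ be a finitely supported probability measure on pairs $(x,y)\in K^2$ with $x\ne y$, and let $\mathbb E$ denote the $\pi$-average. We build a network whose difference quotients are controlled on average. For a pair, write

$$\ell=\|y-x\|,\qquad \nabla F=\frac{F(y)-F(x)}{\ell},\qquad v=\frac{y-x}{\ell}.$$

**Lemma 1.** *There are numbers $1\le a<b\le C$ with $b=B^{B+1}a$, a map $\psi:\mathbb R^d\to\mathbb R^d$ with $|\psi|\le a$, and a decomposition $v=\xi+r+\nabla\psi$ on the support of $\pi$, such that*

$$\mathbb E|\xi|^2+\mathbb E|\nabla\psi|^2\lesssim1,\qquad \mathbb E|r|^2+\pi\{a<\ell\le b\}\lesssim M^{-8}, \tag{1}$$

*and every bounded $F:\mathbb R^d\to\mathbb R^d$ satisfies*

$$|\mathbb E\,\xi\cdot\nabla F|\le \frac db\sup|F|. \tag{2}$$

**Proof.** In the finite-dimensional Hilbert space $L_2(\pi;\mathbb R^d)$, let $p_a$ be the point nearest to $v$ in the compact convex set $\mathcal D_a=\{\nabla\psi:|\psi|\le a\}$. Put $e(a)=\|v-p_a\|_2^2\in[0,d]$. We have

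$$\langle v-p_b,\ q-p_b\rangle\le0\qquad(q\in\mathcal D_b). \tag{3}$$

Taking $q=0$ gives $\|p_b\|_2^2+\|v-p_b\|_2^2\le d$. Taking $q=p_a$, with $a<b$, gives $\|p_b-p_a\|_2^2\le e(a)-e(b)$.

Among the numbers $B^{(B+1)j}$, $0\le j\le B$, there are two consecutive ones $a<b$ with

$$e(a)-e(b)+\pi\{a<\ell\le b\}\le (d+1)/B .$$

Set $\xi=v-p_b$, $r=p_b-p_a$ and $\nabla\psi=p_a$. Then (1) holds. By (3), $\langle\xi,q\rangle\le\langle\xi,p_b\rangle\le d$ for all $q\in\mathcal D_b$, which gives (2). $\square$

Call a pair *short* if $\ell\le a$ and *medium* if $a<\ell\le b$. Let $T$ be the matrix $\xi v^{\mathsf T}1_{\rm short}$.

Consider nested grids of half-open cubes with sides $aB^i$, $0\le i\le B$, translated by a common uniform random vector in $[0,aB^B)^d$. Let $T_i$ be the conditional $\pi$-expectation of $T$ given the cube of side $aB^i$ containing $x$. By orthogonality,

$$\sum_{i=1}^B\mathbb E|T_{i-1}-T_i|^2\le\mathbb E|T|^2\lesssim1 .$$

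The grid of side $R$ separates a given pair with probability at most $d\ell/R$. Averaging over $i$ and the translation, we can fix both so that, with $R=aB^i$,

$$\mathbb E|T_{i-1}-T_i|\lesssim M^{-4},\qquad \mathbb E\,1_{\rm cut}\frac{1+|\xi|}{\ell}\lesssim\frac1R . \tag{4}$$

Here a pair is *cut* if its points lie in different cubes of side $R$. Since $b>\sqrt d\,R$, every uncut pair is short or medium.

From now on $Q$ denotes a cube of side $R$; under the sign $\mathbb E$ it is the cube containing $x$. Let $A_Q$ be the value of $T_i$ on $Q$, taken to be zero if $\pi\{x\in Q\}=0$. Let $V_Q$ be the span of the right singular vectors of $A_Q$ with singular value at least $M^{-2}$. Put

$$s=R/M^3,\qquad\delta=R/M^4 .$$

**Lemma 2.** (i) $\mathbb E\,1_{\rm uncut}\operatorname{dist}(\xi,V_Q)^2\lesssim M^{-2}$.

(ii) *If the maps $G_Q:\mathbb R^d\to V_Q$ are smooth and $|D^jG_Q|\le\delta^{-j}$ for $j=0,1,2$, then*
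$$|\mathbb E\operatorname{div}G_Q(x)|\lesssim M^2/R .$$

**Proof.** Given maps $F_Q$ with $|F_Q|\le1$, apply (2) to the map equal to $F_Q$ on each $Q$, and remove the cut pairs by (4). This gives

$$|\mathbb E\,1_{\rm uncut}\,\xi\cdot\nabla F_Q|\lesssim1/R. \tag{5}$$

By (1), (4) and the Cauchy–Schwarz inequality, we also have

$$\mathbb E\,|1_{\rm uncut}-1_{\rm short}|\,|\xi|\lesssim M^{-4}+a/R\lesssim M^{-4}. \tag{6}$$

(i) Let $\Pi_Q$ be the orthogonal projection onto $V_Q^\perp$. Then

$$|\Pi_Q\xi|^2=\xi\cdot\Pi_Qv-\xi\cdot\Pi_Qr-\xi\cdot\nabla(\Pi_Q\psi).$$

Integrate over the uncut pairs. By (6), the first term contributes $\mathbb E\operatorname{tr}(A_Q\Pi_Q)+O(M^{-4})=O(M^{-2})$. The second contributes $O(M^{-4})$ by (1), and the third $O(a/R)$ by (5).

(ii) By the definition of $V_Q$, composing $G_Q$ with a suitable linear contraction gives a map $F_Q$ with $A_Q^{\mathsf T}F_Q=M^{-2}G_Q$. It obeys the same bounds as $G_Q$.

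On short pairs, $\nabla F_Q=DF_Q(x)v+O(a/\delta^2)$. On all pairs, both $\nabla F_Q$ and $DF_Q(x)v$ are $O(1/\delta)$. Hence (5) and (6) give

$$|\mathbb E\langle DF_Q(x),T\rangle|\lesssim \frac1R+\frac a{\delta^2}+\frac{M^{-4}}\delta\lesssim\frac1R .$$

On a cube of side $R/B$, the oscillation of $DF_Q$ is $O(R/(B\delta^2))=O(1/R)$. We may therefore replace $T$ by $T_{i-1}$ at a cost $O(1/R)$. By (4), we may then replace $T_{i-1}$ by $A_Q$ at the same cost. Finally, $\langle DF_Q,A_Q\rangle=M^{-2}\operatorname{div}G_Q$. $\square$

We now define the network. Let $\sigma:E\to S$ be a Borel nearest-node map, and let $\gamma(z)$ be the probability density proportional to $e^{-|z|/s}$. Let $\beta$ be a smooth even probability density supported in $|z|\le\delta$, with $\|D^j\beta\|_{L_1}\lesssim\delta^{-j}$ for $j=1,2$. A product of one-dimensional bumps will do.

Let $\mu_Q$ be the restriction to $Q$ of the law of $x$, and let $m_Q$ be its mass. If $m_Q=0$, let $g(x)$ be the unit mass at $\sigma(x)$ for $x\in K\cap Q$.

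If $m_Q>0$, let $\eta_Q$ be the uniform probability on a maximal $s$-separated subset of $(K\cap Q,|\cdot|)$. This subset has at most $(3\sqrt d\,M^3)^d$ points. Put

$$\rho_Q=(\mu_Q+M^{-4}m_Q\eta_Q)*\beta,\qquad p_Q=\rho_Q*\gamma,\qquad d\nu_u(z)=\frac{\gamma(u-z)\rho_Q(z)}{p_Q(u)}\,dz .$$

Thus $\nu_u$ is a weighted version of the normalized exponential activation of [1]. Choose a projection $P_Q$ onto $V_Q$ with $\|P_Q\|\le\lambda(E)$. For $x\in K\cap Q$, define a probability measure on $S$ by

$$\phi(x)=x-(I-P_Q)\psi(x),\qquad g(x)=\sigma_\#\int\nu_u\,\gamma(u-\phi(x))\,du, \tag{7}$$

where $\sigma_\#$ denotes the image under $\sigma$.

On the support of $\rho_Q$ we have $\|\sigma(z)-z\|\le1+\delta\le2\delta$. Hence $g(x)$ is supported within distance $\sqrt d\,R+2\delta\le C$ of $x$.

For each $x\in K\cap Q$, the ball $|z-x|\le2s$ carries at least a fraction $M^{-O(1)}$ of the mass of $\rho_Q$. Jensen's inequality therefore gives

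$$\int|z-u|\,d\nu_u(z)\le s\log\int e^{|z-u|/s}d\nu_u(z)\le|u-x|+O(s\log M). \tag{8}$$

Since $\int|z|\gamma(z)\,dz=ds$ and $|\phi(x)-x|\lesssim a$, it follows that

$$\sum_jg_j(x)\|x_j-x\|\lesssim s\log M\qquad(x\in K). \tag{9}$$

## 4. Rates of convergence with preservation of smoothness

For probability measures $\mu,\mu'$ on $S$, let $W(\mu,\mu')=\sup\{\int f\,d(\mu-\mu'):\operatorname{Lip}_Sf\le1\}$. By Kantorovich duality, this is the least mean distance in a coupling of $\mu$ and $\mu'$. The gain of a normalized family is the Lipschitz constant of $x\mapsto g(x)$ with respect to $W$.

**Theorem 1.** *Let $E$ be a $d$-dimensional normed space and $0<\varepsilon\le1$. There is $C\le\exp((2d/\varepsilon)^{c_1})$ with the following property. For every compact $K\subset E$ and every finite $h$-dense $S\subset K$, there is a normalized family $g$ such that*

$$L(g)\le\lambda(E)+\varepsilon,\qquad g_j(x)=0\quad\text{whenever }\|x-x_j\|>Ch .$$

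*Consequently, for all $f\in C(K)$ and $t>0$,*

$$\max_{x\in K}|N_gf(x)-f(x)|\le\omega(f,Ch),\qquad \omega(N_gf,t)\le\bar\omega\big(f,(\lambda(E)+\varepsilon)t\big).$$

**Proof.** Rescale so that $h=1$, and write $\lambda=\lambda(E)$. We first show that the network (7) satisfies

$$\mathbb E\,\frac{W(g(x),g(y))}{\ell}\le\lambda+O\Big(\frac{\log M}M\Big). \tag{10}$$

For a cube with $m_Q>0$ and a $1$-Lipschitz function $f$ on $E$, put $U_f(u)=\int f\circ\sigma\,d\nu_u$. This function is $C^1$, and

$$\partial_wU_f(u)=\operatorname{Cov}_{\nu_u}\big(f\circ\sigma,\ (\partial_w\log\gamma)(u-\cdot)\big),\qquad|\partial_w\log\gamma|\le|w|/s. \tag{11}$$

Let $\Theta_Q(u,w)=\sup_f\partial_wU_f(u)$, which is a seminorm in $w$. By (8) and (11),

$$\int\Theta_Q(u,w)\gamma(u-x')\,du\lesssim|w|\log M\qquad\text{if }\operatorname{dist}(x',K\cap Q)\lesssim s. \tag{12}$$

For an uncut pair put $\phi_t=(1-t)\phi(x)+t\phi(y)$. Every $1$-Lipschitz function on $S$ extends to one on $E$, so (7) gives

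$$\frac{W(g(x),g(y))}\ell\le\int_0^1\!\!\int\Theta_Q(u,\nabla\phi)\,\gamma(u-\phi_t)\,du\,dt. \tag{13}$$

*Case a: cut pairs.* By (9), every pair satisfies $W(g(x),g(y))\le\ell+O(s\log M)$. By (4), the cut pairs contribute at most $\pi\{\text{cut}\}+O(M^{-3}\log M)$ to (10).

*Case b: uncut medium pairs.* Use (9) if $|y-x|>s$, and use (12) and (13) otherwise. In both situations $W(g(x),g(y))/\ell\lesssim(1+|\nabla\phi|)\log M$. By (1) and the Cauchy–Schwarz inequality, the contribution is $O(M^{-4}\log M)$.

*Case c: uncut short pairs.* Denote this set of pairs by $\mathcal S$. On $\mathcal S$ we have $|\phi_t-x|\lesssim a\le s/M^5$, so $\gamma(u-\phi_t)\le(1+O(1/M))\gamma(u-x)$. Moreover,

$$\nabla\phi=w+(I-P_Q)(\xi+r),\qquad w=P_Qv\in V_Q,\qquad\|w\|\le\lambda .$$

By (12), (1) and Lemma 2(i), the term $(I-P_Q)(\xi+r)$ contributes $O(M^{-1}\log M)$. It remains to estimate

$$J=\mathbb E\,1_{\mathcal S}\int\Theta_Q(u,w)\gamma(u-x)\,du .$$

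For each pair and each $u$, choose $f$ attaining $\Theta_Q(u,w)$, and add a constant so that $\int f\,d\nu_u=0$. The choice can be made measurably, because $U_f$ depends only on $f|_S$ and the $1$-Lipschitz functions on $S$ form a polytope modulo constants.

Replacing $f\circ\sigma$ by $f$ in (11) costs $O(\delta/s)=O(1/M)$. Integration by parts then gives

$$\Theta_Q(u,w)=\int\partial_wf\,d\nu_u+\frac1{p_Q(u)}\int f(z)\gamma(u-z)\,\partial_w\rho_Q(z)\,dz+O(1/M).$$

The first term is at most $\|w\|\le\lambda$. Thus

$$J\le\lambda\,\pi(\mathcal S)+\sum_Q\int H_Q\cdot\operatorname{grad}\rho_Q\,dz+O(1/M), \tag{14}$$

where, for each fixed cube $Q$,

$$H_Q(z)=\mathbb E\Big[1_{\mathcal S}\,1_{\{x\in Q\}}\,w\int f(z)\,\gamma(u-z)\frac{\gamma(u-x)}{p_Q(u)}\,du\Big]\in V_Q .$$

We redefine $H_Q$ to be zero outside the closed $\delta$-neighbourhood of $K\cap Q$, which does not affect (14). Inside this neighbourhood, (8) and the normalization of $f$ give $|f(z)|\le2|z-u|+O(s\log M)$. Also $\mu_Q*\gamma\le e^{\delta/s}p_Q$. Hence $|H_Q|\lesssim s\log M$.

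The maps $G_Q=H_Q*\beta$ take values in $V_Q$ and satisfy $|D^jG_Q|\lesssim\delta^{-j}s\log M$ for $j=0,1,2$. The sum in (14) equals

$$-\mathbb E\operatorname{div}G_Q(x)-M^{-4}\sum_Qm_Q\int\operatorname{div}G_Q\,d\eta_Q .$$

By Lemma 2(ii), its absolute value is

$$\lesssim s\log M\,\Big(\frac{M^2}R+\frac{M^{-4}}\delta\Big)\lesssim\frac{\log M}M .$$

Since $\lambda\ge1$, the three cases together prove (10).

Take $M=\lceil(2d/\varepsilon)^{c_0}\rceil$ with $c_0$ large. Then the right side of (10) is at most $\lambda+\varepsilon$, and $C$ has the stated size.

Let $\mathcal G$ be the set of all maps assigning to each $x\in K$ a probability measure on the nodes within distance $C$ of $x$. This set is convex, and compact in the product topology. For each pair, $W(g(x),g(y))/\ell$ is a continuous convex function of $g$.

We proved (10) for every finitely supported $\pi$. By the minimax theorem, each finite collection of the inequalities

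$$W(g(x),g(y))\le(\lambda+\varepsilon)\|x-y\|$$

has a solution in $\mathcal G$. By compactness, all of them have a common solution.

The Jackson-type inequality follows from the support condition. The estimate for $\omega(N_gf,t)$ follows by applying Jensen's inequality to an optimal coupling of $g(x)$ and $g(y)$. $\square$

**Remark 1.** Composing with linear functionals extends the estimates to data in any normed space. Mixing $g$ with a small multiple of the uniform distribution on $S$ gives a strictly positive, hence logistic, family. This does not increase the gain and adds arbitrarily little to $\mathcal R(g)$. Letting first $h$ and then $\varepsilon$ tend to zero also gives the metric approximation property mentioned in Section 1 for compact $K$, whenever $\lambda(E)=1$.

**Theorem 2.** *Let $0\le L<\lambda(E)$. There is $\theta>0$ such that, for every $0<h<1$, some compact convex set $K$ in the ball of radius $2$ and some finite $h$-dense $S\subset K$ have the following property: every real family $g$ with $L(g)\le L$ satisfies $\mathcal R(g)\ge\theta$.*

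**Proof.** Choose a subspace $V$ whose least projection norm $\lambda_V$ exceeds $L$. Let $B_V$ and $B_E$ be the closed unit balls. Put $K=B_V+\frac h2B_E$, and let $S\subset B_V$ be finite and $h/2$-dense in $B_V$.

Testing with linear functionals shows that the map $\Phi(x)=\sum_jg_j(x)x_j\in V$ is $L$-Lipschitz and satisfies $\|\Phi(x)-x\|\le\mathcal R(g)$. After convolution with an even mollifier of small support, $\Phi$ is smooth near $B_V$ and keeps these properties there.

Fix a smooth probability density $\zeta$ on $V$ supported in $B_V$, and put $T=\int_VD\Phi\,\zeta$. Then $T$ maps $E$ to $V$ and $\|T\|\le L$. For $w\in V$,

$$\|Tw-w\|=\Big\|\int_V(\Phi(u)-u)\,\partial_w\zeta(u)\,du\Big\|\le c_V\mathcal R(g)\|w\|,$$

with $c_V>0$ independent of $h$. If $c_V\mathcal R(g)<1$, then $(T|_V)^{-1}T$ is a projection onto $V$ of norm at most $L/(1-c_V\mathcal R(g))$. In either case, $\mathcal R(g)\ge(1-L/\lambda_V)/c_V$. $\square$

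## 5. Dependence on the dimension

In this section the norm is Euclidean, $\lesssim$ hides only absolute constants, and the notation of Section 3 is no longer in force.

**Theorem 3.** *Let $L\ge1$, let $m\ge1$ be an integer, and let $d\ge(c_2L)^{36\cdot10^m}$. There are $h>0$, a compact set $K\subset\mathbb R^d$, and a finite $h$-dense, $h/2$-separated set $S\subset K$, such that every real family $g$ with $L(g)\le L$ satisfies*

$$\mathcal R(g)\ge d^{\,m/15}\,h .$$

For fixed $L$ one can take $m$ of order $\log\log d$, which gives the bound stated in Section 2.

The coordinates of our set are arranged in trees. A coordinate can vary continuously only when its parent lies in a prescribed interval. A network of small gain cannot follow many coordinates that are confined to a lattice. It therefore misses the correct intervals, and the same obstruction reappears for the children at a larger scale.

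**Proof.** *Step 1: the set and the nodes.* Put $q=\lfloor d^{1/(36\cdot10^m)}\rfloor$ and

$$q_j=q^{10^{m-j}},\qquad M=q_0,\qquad s_j=M^{5j},\qquad w_j=s_j/M^9,\qquad k=M^{34}.$$

We also use $s_{-1}=M^{-5}$. Note that $d^{1/72}\le M\le d^{1/36}$.

For $0\le j\le m$, divide $[0,s_j]$ into $q_j$ equal closed intervals $I_{j,t}$, $1\le t\le q_j$. Their endpoints belong to $w_j\mathbb Z$.

Take a rooted tree of depth $m$ in which each vertex of depth $j<m$ has $q_j$ children. It has at most $2M^{10/9}\le M^2$ vertices. Consider vectors $z=(z_\alpha)$ indexed by its vertices, with $z_\alpha\in[0,s_j]$ at depth $j$. Call the $t$-th child of a vertex $\alpha$ of depth $j$ *open* if $z_\alpha\in I_{j,t}$.

Let $Y$ be the compact set of those $z$ for which each vertex $\alpha$ of depth $j\ge1$ is open or has $z_\alpha\in w_j\mathbb Z$. Let $Y_0\subset Y$ consist of the points whose root coordinate lies in $w_0\mathbb Z$. Rounding the root coordinate closes no vertex, so $Y_0$ is $w_0/2$-dense in $Y$.

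Put $K=Y^k\subset\mathbb R^d$ and $h=w_0\sqrt k$. Let $S$ be a maximal $h/2$-separated subset of $Y_0^k$. Then $S$ is $h$-dense in $K$. We write points as $y=(y^1,\dots,y^k)$.

Let $L(g)\le L$. Since $s_m\sqrt k=M^{5m+9}h\ge d^{m/15}h$, we may assume that

$$\mathcal R(g)\le s_m\sqrt k. \tag{15}$$

*Step 2: random test functions.* Let $X\in K$ have independent coordinates, uniform on $w_j\mathbb Z\cap[0,s_j)$ at depth $j$. In factor $l$, define a path $\alpha^l_0,\dots,\alpha^l_m$ starting at the root as follows. Let $t^l_j$ be the index of the interval containing $X^l_{\alpha_j^l}$, right endpoints being excluded. For $j<m$, let $\alpha^l_{j+1}$ be the child of $\alpha_j^l$ with that index.

Put $\psi_{j,t}(z)=\max\{0,1-q_js_j^{-1}\operatorname{dist}(z,I_{j,t})\}$, so that $\sum_t\psi_{j,t}\le3$. Fix a smooth $\kappa:\mathbb R\to[0,1]$ that vanishes on $(-\infty,4]$ and equals $1$ on $[5,\infty)$. Define

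$$D_j(y)=\frac1k\sum_{l=1}^k\psi_{j,t_j^l}\big(y^l_{\alpha_j^l}\big),\qquad\kappa_j=\kappa(q_jD_j).$$

Then

$$\kappa_m(X)=1,\qquad\operatorname{Lip}\kappa_j\lesssim \frac{q_j^2}{s_j\sqrt k}. \tag{16}$$

Set $\Psi_j=\kappa_j\kappa_{j+1}\cdots\kappa_m$, $\chi_0=1$, and $\chi_j=1-\kappa_{j-1}$ for $j\ge1$. Telescoping gives $\kappa_m=\sum_{j=0}^m\chi_j\Psi_j$. We shall prove that

$$|\mathbb E\,N_g(\chi_j\Psi_j)(X)|\lesssim L/q_j^2\qquad(0\le j\le m). \tag{17}$$

Fix $j$, and write $y_l=y^l_{\alpha^l_j}$ and $t_l=t^l_j$. Condition on all coordinates of $X$ except $X_1,\dots,X_k$. These $k$ coordinates remain independent and uniform, and $\chi=\chi_j$ becomes a fixed function. It has the following property:

$$y\in S,\ \chi(y)>0\quad\Longrightarrow\quad\#\{l:y_l\notin w_j\mathbb Z\}\le5k/q_j^{10}. \tag{18}$$

For $j=0$ this holds because $S\subset Y_0^k$. For $j\ge1$, each exceptional index contributes $1/k$ to $D_{j-1}(y)$, and $D_{j-1}(y)<5/q_{j-1}$.

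The function $\Psi_j$ now depends on $X$ only through $\mathbf t=(t_1,\dots,t_k)$. It has the form

$$\Psi(\mathbf t;y)=\Gamma\Big(\frac1k\sum_la_l(t_l,y^l)\Big),\qquad \Gamma(z_j,\dots,z_m)=\prod_{i=j}^m\kappa(q_iz_i), \tag{19}$$

where $a_l\in[0,1]^{m-j+1}$ lists the $l$-th summands of $D_j,\dots,D_m$. With the maximum norm on the argument, $\|D\Gamma\|\lesssim q_j$ and $\|D^2\Gamma\|\lesssim q_j^2$.

For $u\in[0,s_j]^k$, let $x(u)$ be the point obtained from $X$ by replacing each $X_l$ with $u_l$. It belongs to $K$, because each $\alpha_j^l$ is open or is the root, and all other coordinates lie on their lattices. Write $\widetilde Nf(u)=N_gf(x(u))$.

We may realize $(X_l)$ by rounding down a uniform point $U\in[0,s_j)^k$. Then $|X-x(U)|\le w_j\sqrt k$. By (16), $\operatorname{Lip}(\chi\Psi_j)\lesssim M^2/(s_{j-1}\sqrt k)$. Evaluating the network in (17) at $x(U)$ instead of $X$ therefore costs $O(L/M^2)$.

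*Step 3: replacing the indices.* Let $\mathbf t'$ be an independent copy of $\mathbf t$, and put $\overline\Psi(y)=\mathbb E_{\mathbf t'}\Psi(\mathbf t';y)$. For fixed $y$, the variable $k^{-1}\sum_l\psi_{j,t_l'}(y_l)$ has mean at most $3/q_j$. By Hoeffding's inequality, $\Psi(\mathbf t';y)\ne0$ with probability at most $e^{-2k/q_j^2}\le e^{-M}$. Hence

$$|\chi\overline\Psi|\le e^{-M},\qquad \operatorname{Lip}(\chi\overline\Psi)\lesssim e^{-M}M^7/\sqrt k .$$

By (15), and since $m\le\log M$, we obtain $|N_g(\chi\overline\Psi)|\lesssim e^{-M}M^{5m+7}\lesssim M^{-2}$ on $K$.

It remains to treat $\Psi(\mathbf t;\cdot)-\Psi(\mathbf t';\cdot)=\sum_l\Delta_l$, where

$$\Delta_l=\Psi(t_1',\dots,t_{l-1}',t_l,t_{l+1},\dots,t_k;\cdot)-\Psi(t_1',\dots,t_{l-1}',t_l',t_{l+1},\dots,t_k;\cdot).$$

Let $U^{l,\tau}$ be $U$ with its $l$-th coordinate replaced by $\tau$. The symmetry between $t_l$ and $t_l'$ gives $\mathbb E\,\widetilde N(\chi\Delta_l)(U^{l,0})=0$. Therefore

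$$|\mathbb E\,\widetilde N(\chi\Delta_l)(U)|\le\mathbb E\int_0^{s_j}|\partial_l\widetilde N(\chi\Delta_l)(U^{l,\tau})|\,d\tau=s_j\,\mathbb E\,|\partial_l\widetilde N(\chi\Delta_l^*)(U)| .$$

Here $\Delta_l^*$ is $\Delta_l$ with $t_l$ replaced by a fresh independent uniform index. The derivatives act only on the activation functions, which are Lipschitz and hence differentiable almost everywhere in $u$.

To prove (17), it now suffices to show that

$$s_j\sum_l|\partial_l\widetilde N(\chi\Delta^*_l)(u)|\lesssim L/q_j^2 \tag{20}$$

for all choices of the indices and all points $u$ of differentiability.

*Step 4: a Riesz product.* By (19), $|\Delta_l^*|\le cq_j/k$. Put $b_l=\pm\sqrt k\,\Delta^*_l/(cq_j)$, with the sign chosen so that $\partial_l\widetilde N(\chi b_l)(u)\ge0$. For $\epsilon\in\{-1,1\}^k$, define

$$P_\epsilon=\prod_{l=1}^k(1+\mathrm i\,\epsilon_lb_l),\qquad f_\epsilon=\chi\operatorname{Im}P_\epsilon .$$

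Since $|b_l|\le k^{-1/2}$, the product and all its subproducts have modulus at most $\sqrt e$. Averaging over the signs gives $\mathbb E_\epsilon\,\epsilon_lf_\epsilon=\chi b_l$. Thus

$$\sum_l\partial_l\widetilde N(\chi b_l)(u)=\mathbb E_\epsilon\sum_l\epsilon_l\,\partial_l\widetilde Nf_\epsilon(u)\le L\sqrt k\,\max_\epsilon\operatorname{Lip}_Sf_\epsilon .$$

So (20) follows once we show that

$$\operatorname{Lip}_Sf_\epsilon\lesssim 1/(q_j^3s_j). \tag{21}$$

Let $y,z\in S$ satisfy $\chi(y),\chi(z)>0$, and put $\rho=|y-z|$. Since $s_i\ge M^5s_j$ for $i>j$, we have

$$\delta_l:=\max_t\|a_l(t,y^l)-a_l(t,z^l)\|_\infty\le\frac{q_j}{s_j}\big(|y_l-z_l|+M^{-5}|y^l-z^l|\big).$$

Writing $\Delta_l^*$ as an integral of $D\Gamma$ along a segment gives

$$|\Delta_l^*(y)-\Delta_l^*(z)|\lesssim\frac{q_j}k\,\delta_l+\frac{q_j^2}{k^2}\sum_{l'}\delta_{l'} .$$

By (18), for all but $10k/q_j^{10}$ indices the difference $y_l-z_l$ is a multiple of $w_j$, and then $|y_l-z_l|\le|y_l-z_l|^2/w_j$. Applying the Cauchy–Schwarz inequality to the exceptional indices gives

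$$\sum_l|y_l-z_l|\lesssim\sqrt k\,q_j^{-5}\rho+\rho^2/w_j .$$

Also $\sum_l|y^l-z^l|\le\sqrt k\,\rho$ and $w_j\sqrt k=M^8s_j$. With $\vartheta=\rho/(q_j^3s_j)$, these estimates yield

$$\sum_l|b_l(y)-b_l(z)|\lesssim\frac{q_j}{\sqrt k}\sum_l\delta_l\lesssim\frac{\rho}{q_j^3s_j}+\frac{q_j^2\rho^2}{M^8s_j^2}\le\vartheta+\vartheta^2 .$$

Hence $|P_\epsilon(y)-P_\epsilon(z)|\lesssim\min\{1,\vartheta+\vartheta^2\}\lesssim\vartheta$.

By (16), $\operatorname{Lip}\chi\lesssim M^{-10}/s_j$. This gives the bound in (21) for the pairs just considered. If $\chi$ vanishes at $y$ or at $z$, then $|f_\epsilon(y)-f_\epsilon(z)|\le\sqrt e\,|\chi(y)-\chi(z)|$, and the bound holds again. We have proved (21), and with it (20) and (17).

*Step 5: conclusion.* Summing (17) over $j$ gives $|\mathbb E\,N_g\kappa_m(X)|\lesssim L/q^2$. If $c_2$ is large, the left side is at most $1/2$. For some value of $X$, therefore, $|N_g\kappa_m(X)-\kappa_m(X)|\ge1/2$. By (16), $s_m\sqrt k/q^2\lesssim\mathcal R(g)$. Increasing $c_2$ if necessary, we obtain

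$$\mathcal R(g)\ge s_m\sqrt k/M^3=M^{5m+6}h\ge d^{\,m/15}h. \qquad\square$$

**Remark 2.** Theorem 3 also applies to nonlinear methods for vector-valued data. Let $Z$ be the dual of the space of Lipschitz functions on $S$ vanishing at $x_0$, and let $\iota:S\to Z$ be the isometric evaluation map. Every map $F:K\to Z$ can be written as $\sum_jg_j\,\iota(x_j)$ with $\sum_jg_j=1$, and then $L(g)=\operatorname{Lip}F$. If $\operatorname{Lip}F\le L$, we have $\mathcal R(g)\le\max_S\|F-\iota\|+(L+1)h$. For the sets of Theorem 3, such a map must therefore miss the data $\iota$ by at least $(d^{m/15}-L-1)h$ at some node.

## 6. Examples

**Example 1.** Let $K=[0,1]$ and $x_j=j/n$ with $n$ odd. Take $g_j(x)=e^{-A|x-x_j|}/\sum_ie^{-A|x-x_i|}$ with $A>n^2$, as in the proof of Theorem 3 of [1]. For $f(x)=x$, symmetry about $1/2$ gives

$$(N_gf)'(\tfrac12)=A\sum_j|x_j-\tfrac12|\,g_j(\tfrac12)\ge\frac A{2n}>\frac n2 .$$

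Thus a Jackson-type inequality alone does not bound the gain.

**Example 2.** Let $K$ be a Euclidean equilateral triangle with side $1$ and centre $o$, and let $S$ be its vertices. Suppose that $\sum_jg_j=1$ and that the network interpolates exactly. The data equal to $0$ at $x_i$ and $1$ at the other two vertices give $1-g_i(o)\le L(g)/\sqrt3$. Summing over $i$ yields $L(g)\ge2/\sqrt3$. Hence exact interpolation cannot be required in Theorem 1, even in the plane.

## 7. Conclusion

For arbitrary compact sets and prescribed nodes in a finite-dimensional normed space $E$, the infimum of the gains compatible with a uniform Jackson-type inequality is exactly $\lambda(E)$. In Euclidean space the gain can be arbitrarily close to $1$, but for every fixed gain the worst-case Jackson constant grows faster than any power of the dimension.

Two questions are not settled here. The activation functions of Theorem 1 come from a minimax argument, and we have no closed formula for them. Also, for a fixed gain $L>1$ and large $d$, we only locate the best Euclidean Jackson constant between $d^{\,c\log\log d}$ and $\exp(d^{O(1)})$.
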